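# A Short Proof of the Convergence Rate of Contrastive Learning on Multimodal Electronic Health Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electronic health records (EHRs) describe each patient through both structured codes and clinical notes. The CLAIME algorithm of Cai, Huang, Nakada, Zhang and Zhou embeds the features of these two modalities using co-occurrence counts. Their main theorem bounds the error of the learned subspaces under a log-linear generative model, and its proof rests on ten auxiliary lemmas. We give a self-contained proof from two short ones. Centering the logits bounds the softmax denominator from below at every sample point, so a quadratic expansion controls the bias. A single moment inequality, applied to whole count vectors, controls the sampling error. The argument uses no concentration bound for the partition function, no truncation and no union bound over features. It yields a sharper rate, with explicit dependence on the signal strength.

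## 1 Introduction

An EHR contains diagnosis, procedure and medication codes, together with concepts extracted from free text. Placing all of these features in one low-dimensional space makes their clinical relationships easier to use. Methods based on aggregated co-occurrence counts are especially attractive because they do not require individual records to be shared.

For a single modality, the theory of such methods centers on the pointwise mutual information (PMI) matrix. Levy and Goldberg (2014) related skip-gram embeddings to a factorization of this matrix. Arora et al. (2016) explained its approximate low rank through a log-linear model whose partition function concentrates, and Lu et al. (2023) adapted that model to EHR data. Xu et al. (2023) used a second-order expansion to obtain an entrywise approximation error of order $p^2/d^2$, for $d$ features, $p$ embedding dimensions and bounded signal.

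For two modalities, Nakada et al. (2023) connected linear contrastive losses to the singular value decomposition of a cross-covariance matrix. Cai et al. (2024) developed this connection for discrete EHR features and proposed CLAIME. Their main result, Theorem 3.3, gives the rate at which CLAIME recovers the embedding subspaces. Their proof, the only one we know of, first establishes concentration of the partition function. It then expands marginal and joint probabilities separately, and controls each count entry by entry, at the level of latent variables and again at the level of observed features. A Davis–Kahan theorem (Yu et al., 2015) completes the argument.

We replace these steps with two observations. First, if logits $g_1,\dots,g_d$ sum to zero, then $d^{-1}\sum_w e^{g_w}\ge 1$. The softmax can therefore be expanded as a random variable, with no exceptional event. This one expansion handles all marginal and joint probabilities. Second, the numerator of the CLAIME matrix is an exactly unbiased estimator of a cross-covariance. Its error can be bounded directly in Frobenius norm by deleting one patient at a time.

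The tools are standard. Expanding to second order is the idea of Xu et al. (2023). Our moment inequality is of Efron–Stein type (Boucheron et al., 2005), and we reproduce its proof by the smoothness argument of Pinelis (1994), Rio (2009) and Ricard and Xu (2016). Our contribution is the short route from these tools to Theorems 3.1–3.3 of Cai et al. (2024), with improved bounds. Their proof uses a lower bound on the signal that their numbered assumptions omit. We state it explicitly and show that it cannot be dropped.

Section 2 recalls the model and the estimator. Section 3 states the results and derives the original rates, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Method

We write $|\cdot|$ for the Euclidean norm. For a matrix $A$, the symbols $\|A\|$, $\|A\|_F$, $\|A\|_{\max}$ and $\|A\|_{2,\infty}$ stand for the operator norm, the Frobenius norm, the largest absolute entry and the largest row norm. Its $p$-th singular value is $s_p(A)$. The set $\mathcal O_{d,p}$ consists of the $d\times p$ matrices with orthonormal columns, and for $U,U'\in\mathcal O_{d,p}$,
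$$\|\sin\Theta(U,U')\|_F^2=\|(I-UU^\top)U'\|_F^2=p-\|U^\top U'\|_F^2 .$$
All parameters may depend on the number $n$ of patients, and all statements concern sufficiently large $n$. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$, while $a\ll b$ means $a/b\to0$. We use $\vee$ and $\wedge$ for maximum and minimum.

### 2.1 Model Assumptions

Modality $M\in\{1,2\}$ has a vocabulary $\mathcal W^{(M)}$ of size $d_M$, and the two vocabularies are disjoint. Put
$$d=d_1+d_2,\qquad \tau=\log(n+d).$$
The embedding matrix $V_M^\star\in\mathbb R^{d_M\times p}$ has rank $p$ and left singular vectors $U_M^\star\in\mathcal O_{d_M,p}$.

Patient $i$ has a latent state $c_i\sim N(0,\kappa I_p)$ and noise vectors $\epsilon_i^{(M)}\sim N(0,\Sigma_M)$, all mutually independent. They determine logits and feature probabilities
$$g_i^{(M)}=V_M^\star c_i+\epsilon_i^{(M)},\qquad \pi_{i,w}^{(M)}=\frac{\exp(g_{i,w}^{(M)})}{\sum_{w'\in\mathcal W^{(M)}}\exp(g_{i,w'}^{(M)})}. \tag{2.1}$$
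Given the latent variables, all observed features are drawn independently. Patient $i$ contributes a deterministic number $T_i^{(M)}$ of draws from $\pi_i^{(M)}$. Let $x_i^{(M)}\in\mathbb R^{d_M}$ be the resulting count vector, and let $\bar T_M=n^{-1}\sum_iT_i^{(M)}$.

Subtracting the average logit does not change the probabilities in (2.1). As in Cai et al. (2024), we therefore adopt the normalization
$$V_M^{\star\top}\mathbf 1=0,\qquad \Sigma_M\mathbf 1=0. \tag{2.2}$$

**Remark 2.1.** Cai et al. (2024) state the model with $\kappa=1$, whereas their Theorem 3.1 and their supplementary calculations correspond to $\kappa=1/p$. We keep $\kappa>0$ as a parameter in order to cover both.

### 2.2 The CLAIME Algorithm

The numbers of same-patient pairs, different-patient pairs and within-modality pairs are
$$N_+=\sum_iT_i^{(1)}T_i^{(2)},\qquad N_-=\sum_{i\ne j}T_i^{(1)}T_j^{(2)},\qquad N_M=\sum_iT_i^{(M)}(T_i^{(M)}-1).$$
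The row sums of the within-modality co-occurrence matrix form the vector $\gamma^{(M)}=\sum_i(T_i^{(M)}-1)x_i^{(M)}$. CLAIME returns a minimizer $(\widehat V_1,\widehat V_2)$, over $V_M\in\mathbb R^{d_M\times p}$, of
$$\mathcal L(V_1,V_2)=\frac1{N_-}\sum_{i\ne j}s_{ij}-\frac1{N_+}\sum_is_{ii}+\frac\lambda2\|V_1V_2^\top\|_F^2,$$
where $\lambda>0$ and
$$s_{ij}=x_i^{(1)\top}\operatorname{diag}(\gamma^{(1)})^{-1}\,V_1V_2^\top\operatorname{diag}(\gamma^{(2)})^{-1}x_j^{(2)}.$$

To describe the minimizer, define
$$\widehat m^{(M)}=\frac{d_M}{N_M}\sum_i(T_i^{(M)}-1)x_i^{(M)},\qquad 
\widehat\Gamma=\frac{d_1d_2}{N_+}\sum_ix_i^{(1)}x_i^{(2)\top}-\frac{d_1d_2}{N_-}\sum_{i\ne j}x_i^{(1)}x_j^{(2)\top}, \tag{2.3}$$
and set
$$\widehat P=\operatorname{diag}(\widehat m^{(1)})^{-1}\,\widehat\Gamma\,\operatorname{diag}(\widehat m^{(2)})^{-1}.$$
The factors $d_M$ cancel, so $\widehat P$ is exactly the matrix $\widehat{\mathbb{PMI}}_{\mathrm{CLAIME}}$ of Cai et al. (2024). The next statement is their Proposition 2.1, up to a scalar factor.

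**Proposition 2.1.** *If all entries of $\gamma^{(1)}$ and $\gamma^{(2)}$ are positive, then $\widehat K=\lambda N_1N_2\widehat V_1\widehat V_2^\top$ minimizes $\|B-\widehat P\|_F$ over matrices $B$ of rank at most $p$.*

## 3 Theoretical Analysis

We first bound the error of CLAIME in terms of the logit variances and the record lengths. We then specialize to the setting of Cai et al. (2024).

### 3.1 Theoretical Properties of CLAIME

For $w\in\mathcal W^{(M)}$ and $w'\in\mathcal W^{(M')}$, the population PMI is
$$\mathbb{PMI}^{(M,M')}(w,w')=\log\frac{\mathbb E[\pi_{i,w}^{(M)}\pi_{i,w'}^{(M')}]}{\mathbb E[\pi_{i,w}^{(M)}]\,\mathbb E[\pi_{i,w'}^{(M')}]}.$$
We compare it with the covariance of the logits,
$$K^{(M,M')}=\operatorname{Cov}(g_i^{(M)},g_i^{(M')})=\kappa V_M^\star V_{M'}^{\star\top}+\mathbb I\{M=M'\}\,\Sigma_M .$$

**Assumption 3.1.** Each coordinate of $g_i^{(M)}$ has variance at most $\sigma_M^2$, and $\sigma:=\sigma_1\vee\sigma_2\lesssim1/\tau$.

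This condition places no restriction on the correlations between logits.

**Theorem 3.1.** *Under Assumption 3.1, for $M,M'\in\{1,2\}$,*
$$\big\|\mathbb{PMI}^{(M,M')}-K^{(M,M')}\big\|_{\max}\lesssim(\sigma_M\vee\sigma_{M'})^4 .$$

Supplementary S3.1 contains the proof. To control the sampling error, we also need conditions on the record lengths and the sample size.

**Assumption 3.2.** For $M\in\{1,2\}$, we have $\bar T_M\ge2$ and $\sum_i(T_i^{(M)})^4\lesssim n\bar T_M^4$. In addition, $N_+\gtrsim n\bar T_1\bar T_2$.

**Assumption 3.3.** For $M\in\{1,2\}$, the quantity $r_M:=\sqrt{d_M}+\tau d_M/\sqrt{\bar T_M}$ satisfies $\tau r_M\ll\sqrt n$.

Here $r_M$ measures the size of a typical rescaled count vector $d_Mx_i^{(M)}/\bar T_M$. Assumption 3.3 keeps the empirical marginals away from zero.

**Theorem 3.2.** *Under Assumptions 3.1–3.3, with probability at least $1-3e^{-\tau^2}$, all entries of $\gamma^{(1)}$ and $\gamma^{(2)}$ are positive and*
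$$\|\widehat P-K^{(1,2)}\|_F\vee\|\widehat P-\mathbb{PMI}^{(1,2)}\|_F\lesssim\mathcal E:=\sqrt{d_1d_2}\,\sigma^4+\frac{\tau r_1r_2}{\sqrt n}.$$

This is proved in Supplementary S3.2. We now turn to the embeddings. Let $\widehat U_M\in\mathcal O_{d_M,p}$ contain the left singular vectors of $\widehat V_M$. Following Cai et al. (2024), we compare the joint representations
$$\widehat U_H=\frac1{\sqrt2}\begin{pmatrix}\widehat U_1H^\top\\ \widehat U_2\end{pmatrix},\qquad U^\star=\frac1{\sqrt2}\begin{pmatrix}U_1^\star\\U_2^\star\end{pmatrix}$$
after aligning the two modalities by $H\in\mathcal O_{p,p}$. The three errors bounded in their main theorem are collected in
$$\mathrm{Err}=\max\Big\{\|\sin\Theta(\widehat U_1,U_1^\star)\|_F,\ \|\sin\Theta(\widehat U_2,U_2^\star)\|_F,\ \min_{H\in\mathcal O_{p,p}}\|\sin\Theta(\widehat U_H,U^\star)\|_F\Big\}.$$

**Theorem 3.3.** *Let $\Delta=s_p(\kappa V_1^\star V_2^{\star\top})$. Under Assumptions 3.1–3.3, with probability at least $1-3e^{-\tau^2}$,*
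$$\mathrm{Err}\lesssim\mathcal E/\Delta .$$

The proof appears in Supplementary S3.3.

### 3.2 Comparison with the Original Analysis

Write $S_k^{(M)}=\{n^{-1}\sum_i(T_i^{(M)})^k\}^{1/k}$, so that $S_1^{(M)}=\bar T_M$. Assumptions 3.1–3.4 of Cai et al. (2024) contain the following conditions, for $M\in\{1,2\}$:

- **(C1)** $\|U_M^\star\|_{2,\infty}^2\lesssim p/d_M$, $\ \|V_M^\star\|\lesssim1$, and $\max_w(\Sigma_M)_{ww}\lesssim p/d_M$.
- **(C2)** $d_1\wedge d_2\gg p\tau^2$, $\ n\gg p^2(d_1\vee d_2)^2\tau^2$, and $n(\bar T_1\wedge\bar T_2)\gg p^2(d_1\vee d_2)^6\tau^2$.
- **(C3)** $S_4^{(M)}\lesssim S_2^{(M)}\lesssim S_1^{(M)}\ll(S_2^{(M)})^2$ and $N_+\ge n\bar T_1\bar T_2$.

In (C1) we have relaxed their condition $\|V_M^\star\|\ll1$. Their remaining conditions are not needed.

**Corollary 3.1.** *Suppose that $\kappa\le1$ and that (C1)–(C3) hold. Then Assumptions 3.1–3.3 above hold with $\sigma_M^2$ of order $p/d_M$, and*
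$$\mathcal E\lesssim\frac{p^2\sqrt{d_1d_2}}{(d_1\wedge d_2)^2}+\frac{\tau(d_1d_2)^{3/2}}{\sqrt{n(\bar T_1\wedge\bar T_2)}}+\frac{\tau\sqrt{d_1d_2}}{\sqrt n}. \tag{3.1}$$
*If the signal satisfies $\Delta\gtrsim1/p$, then with probability at least $1-3\exp\{-\log^2(n+d)\}$,*
$$\mathrm{Err}\lesssim\frac{p^3(d_1\vee d_2)}{(d_1\wedge d_2)^2}+\left\{\frac{p(d_1d_2)^{3/2}}{\sqrt{n(\bar T_1\wedge\bar T_2)}}+\frac{p\sqrt{d_1d_2}}{\sqrt n}\right\}\log(n+d). \tag{3.2}$$

The corollary is verified in Supplementary S3.4. Inequality (3.2) gives both conclusions of Theorem 3.3 of Cai et al. (2024), without the logarithm in the first term. Their Theorem 3.2 follows from ours and (3.1). Their Theorem 3.1 follows from ours by taking $\kappa=1/p$ and summing the squared entries.

**Remark 3.1.** The passage to (3.1) gives away a polynomial factor. Suppose that both vocabulary sizes are of order $d$ and both mean lengths are of order $T$. Then
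$$\mathcal E\lesssim \frac{p^2}{d}+\frac{\tau d}{\sqrt n}+\frac{\tau^3d^2}{T\sqrt n}.$$
The last term improves on the corresponding original term $\tau d^3/\sqrt{nT}$ by a factor of $d\sqrt T/\tau^2$.

**Remark 3.2 (Signal strength).** The condition $\Delta\gtrsim1/p$ belongs to the original setting. Cai et al. (2024) state it after their Assumption 3.3 and use it in their Supplementary S4.3. They attribute it to their Assumption 3.1, but that assumption, as printed, permits arbitrarily small embeddings. Supplementary S3.5 shows that without a lower bound on the signal, no estimator attains their rate. Theorem 3.3 above applies at every signal strength.

## 4 Discussion and Conclusion

The convergence rate of CLAIME follows from a quadratic expansion of the softmax and a moment bound for the contribution of one patient. Both steps rely on the pointwise lower bound for the softmax denominator that the normalization (2.2) provides. Low rank enters only at the end, when matrix error is converted into subspace error.

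Our treatment of the sampling error is specific to the Frobenius norm, which is all that the main theorem requires. It does not reproduce the intermediate entrywise sampling bounds in the supplement of Cai et al. (2024). We have also not revisited their separate results on the two concatenation baselines, and we do not claim that the rate $\mathcal E/\Delta$ is optimal.

---

# Supplementary Material

## S1 Notation

For a random vector $X$, let $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. Random matrices are treated as vectors under the Frobenius norm.

A feature determines its modality, so we omit modality superscripts on coordinates. We also omit the patient index when it is immaterial. For $w\in\mathcal W^{(M)}$, put
$$f_w=d_M\pi_w=\frac{e^{g_w}}{Z_M},\qquad Z_M=\frac1{d_M}\sum_{v\in\mathcal W^{(M)}}e^{g_v},\qquad m_w=\mathbb Ef_w,\qquad\Gamma_{ww'}=\operatorname{Cov}(f_w,f_{w'}).$$
The corresponding vectors and blocks are $f^{(M)}$, $m^{(M)}$ and $\Gamma^{(M,M')}$.

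By (2.2), the logits of each modality sum to zero almost surely. Averaging the inequality $e^t\ge1+t$ therefore gives
$$Z_M\ge1,\qquad\text{and hence}\qquad 0\le f_w\le e^{g_w}. \tag{S1}$$

The proofs below use (S1) and the two lemmas of Section S4.

## S2 Proof of Section 2.2

*Proof of Proposition 2.1.* Let $B=V_1V_2^\top$, which ranges over all matrices of rank at most $p$. By (2.3),
$$\mathcal L=-\frac{\operatorname{tr}(B^\top\widehat P)}{N_1N_2}+\frac\lambda2\|B\|_F^2=\frac\lambda2\Big\|B-\frac{\widehat P}{\lambda N_1N_2}\Big\|_F^2+\text{constant}.\qquad\square$$

## S3 Proof of Section 3

### S3.1 Approximation of the Population PMI Matrix

*Proof of Theorem 3.1.* Let $\theta=\sigma_M\vee\sigma_{M'}$, which tends to zero. Since $|K_{ww'}|\le\theta^2$, Lemma S4.1 gives
$$\mathbb{PMI}^{(M,M')}(w,w')=\log\Big(1+\frac{\Gamma_{ww'}}{m_wm_{w'}}\Big)=\log\big(1+K_{ww'}+O(\theta^4)\big)=K_{ww'}+O(\theta^4),$$
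uniformly in $w$ and $w'$. $\square$

### S3.2 Estimation of the Cross-PMI Matrix

*Proof of Theorem 3.2.* Set $q=\tau^2$ and $u_i=1+T_i^{(1)}/\bar T_1+T_i^{(2)}/\bar T_2$. Then $\sum_iu_i=3n$, and Assumption 3.2 gives $\sum_iu_i^4\lesssim n$. In particular, $N_+\le\bar T_1\bar T_2\sum_iu_i^2\lesssim n\bar T_1\bar T_2$. The denominators in (2.3) therefore satisfy
$$N_+\gtrsim n\bar T_1\bar T_2,\qquad N_-=n^2\bar T_1\bar T_2-N_+\gtrsim n^2\bar T_1\bar T_2,\qquad N_M\ge n\bar T_M(\bar T_M-1)\ge \frac{n\bar T_M^2}2. \tag{S2}$$

**Step 1: one patient.** By (S1), Minkowski's inequality and the Gaussian moment generating function,
$$\|f^{(M)}\|_{L^{2q}}^2\le\sum_{w\in\mathcal W^{(M)}}\|e^{2g_w}\|_{L^q}\le d_Me^{2q\sigma^2}\lesssim d_M .$$
Given the latent variables, $x_i^{(M)}$ is a sum of $T_i^{(M)}$ independent unit vectors, each with mean $\pi_i^{(M)}$. Apply Lemma S4.2 conditionally, deleting one summand at a time. This gives
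$$\|x_i^{(M)}-T_i^{(M)}\pi_i^{(M)}\|_{L^{2q}}\le2\sqrt{2qT_i^{(M)}}.$$
Since $d_M\pi_i^{(M)}$ is distributed as $f^{(M)}$, the last two displays yield
$$d_M\|x_i^{(M)}\|_{L^{2q}}\lesssim T_i^{(M)}\sqrt{d_M}+\tau d_M\sqrt{T_i^{(M)}}\le\bar T_M\,r_M\,u_i. \tag{S3}$$

**Step 2: all patients.** The model gives $d_M\mathbb Ex_i^{(M)}=T_i^{(M)}m^{(M)}$ and
$$d_1d_2\,\mathbb E\big[x_i^{(1)}x_j^{(2)\top}\big]=T_i^{(1)}T_j^{(2)}\big(m^{(1)}m^{(2)\top}+\mathbb I\{i=j\}\,\Gamma^{(1,2)}\big).$$
Hence $\mathbb E\widehat m^{(M)}=m^{(M)}$ and $\mathbb E\widehat\Gamma=\Gamma^{(1,2)}$.

By (S3) and the Cauchy–Schwarz inequality, for all $i$ and $j$,
$$d_1d_2\|x_i^{(1)}x_j^{(2)\top}\|_{L^q}\lesssim\bar T_1\bar T_2\,r_1r_2\,u_iu_j.$$
By (S2), the terms of $\widehat\Gamma$ that involve patient $i$ thus have total $L^q$ norm at most a constant times
$$r_1r_2\Big(\frac{u_i^2}n+\frac{u_i\sum_ju_j}{n^2}\Big)\le\frac{4r_1r_2u_i^2}n.$$
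Likewise, (S2), (S3) and $|T_i^{(M)}-1|\le\bar T_Mu_i$ show that the $i$-th term of $\widehat m^{(M)}$ has $L^q$ norm $O(r_Mu_i^2/n)$.

Apply Lemma S4.2 to the $n$ independent patients, obtaining $F_i$ by deleting these terms and keeping the deterministic denominators fixed. Since $\sum_iu_i^4\lesssim n$,
$$\|\widehat\Gamma-\Gamma^{(1,2)}\|_{L^q}\lesssim\frac{\tau r_1r_2}{\sqrt n},\qquad\|\widehat m^{(M)}-m^{(M)}\|_{L^q}\lesssim\frac{\tau r_M}{\sqrt n}.$$
Markov's inequality gives $\mathbb P(|X|>e\|X\|_{L^q})\le e^{-q}$. Consequently, with probability at least $1-3e^{-\tau^2}$,
$$\|\widehat\Gamma-\Gamma^{(1,2)}\|_F\lesssim\frac{\tau r_1r_2}{\sqrt n},\qquad|\widehat m^{(M)}-m^{(M)}|\lesssim\frac{\tau r_M}{\sqrt n}\quad(M=1,2). \tag{S4}$$

**Step 3: normalization.** On the event (S4), Assumption 3.3 and Lemma S4.1 give $\widehat m_w=1+o(1)$ uniformly in $w$. In particular, every $\gamma_w$ is positive. For $w\in\mathcal W^{(1)}$ and $w'\in\mathcal W^{(2)}$, Lemma S4.1 and $|K_{ww'}|\le\sigma^2\le1$ give
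$$\begin{aligned}|\widehat P_{ww'}-K_{ww'}|&\lesssim|\widehat\Gamma_{ww'}-K_{ww'}|+\sigma^2|1-\widehat m_w\widehat m_{w'}|\\&\lesssim|\widehat\Gamma_{ww'}-\Gamma_{ww'}|+|\widehat m_w-m_w|+|\widehat m_{w'}-m_{w'}|+\sigma^4.\end{aligned}$$
Taking Frobenius norms and using (S4) and $\sqrt{d_M}\le r_M$, we obtain
$$\|\widehat P-K^{(1,2)}\|_F\lesssim\frac{\tau}{\sqrt n}\big(r_1r_2+r_1\sqrt{d_2}+r_2\sqrt{d_1}\big)+\sqrt{d_1d_2}\,\sigma^4\lesssim\mathcal E.$$
The bound for $\widehat P-\mathbb{PMI}^{(1,2)}$ now follows from Theorem 3.1. $\square$

### S3.3 Recovery of the Embedding Subspaces

*Proof of Theorem 3.3.* Work on the event of Theorem 3.2, and write $K=K^{(1,2)}$. This matrix has rank $p$, so Proposition 2.1 gives
$$\|\widehat K-K\|_F\le\|\widehat K-\widehat P\|_F+\|\widehat P-K\|_F\le2\|\widehat P-K\|_F\lesssim\mathcal E.$$
The projection $\Pi=I-\widehat U_1\widehat U_1^\top$ satisfies $\Pi\widehat K=0$. Also, $KK^\top\succeq\Delta^2U_1^\star U_1^{\star\top}$, because $K$ and $U_1^\star$ have the same column space. Therefore
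$$\Delta\,\|\sin\Theta(\widehat U_1,U_1^\star)\|_F=\Delta\|\Pi U_1^\star\|_F\le\|\Pi K\|_F=\|\Pi(K-\widehat K)\|_F\lesssim\mathcal E.$$
Transposing gives the same bound for the second modality.

For the joint representation, use the polar decomposition to choose $O_M\in\mathcal O_{p,p}$ such that $O_M^\top\widehat U_M^\top U_M^\star$ is symmetric and positive semidefinite. Its eigenvalues $a_k$ lie in $[0,1]$, so
$$\|\widehat U_MO_M-U_M^\star\|_F^2=2\sum_k(1-a_k)\le2\sum_k(1-a_k^2)=2\|\sin\Theta(\widehat U_M,U_M^\star)\|_F^2.$$
With $H=O_2O_1^\top$, the two blocks of $\widehat U_HO_2$ are $\widehat U_MO_M/\sqrt2$. Hence
$$\|\sin\Theta(\widehat U_H,U^\star)\|_F^2\le\|\widehat U_HO_2-U^\star\|_F^2\le\sum_{M=1}^2\|\sin\Theta(\widehat U_M,U_M^\star)\|_F^2\lesssim(\mathcal E/\Delta)^2.\qquad\square$$

### S3.4 The Original Rates

*Proof of Corollary 3.1.* By (C1),
$$\operatorname{Var}(g_w)\le\kappa\|V_M^\star\|^2\|U_M^\star\|_{2,\infty}^2+(\Sigma_M)_{ww}\lesssim p/d_M,$$
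so Assumption 3.1 follows from the first part of (C2). Condition (C3) implies $\bar T_M\ll\bar T_M^2$. Thus $\bar T_M\to\infty$, and Assumption 3.2 holds.

Since $\tau^2\le d_M$, we have $r_M\le\sqrt{d_M}\,(1+d_M/\sqrt{\bar T_M})$. By (C2),
$$\tau^2r_M^2\lesssim\tau^2d_M+\tau^2d_M^3/\bar T_M\ll n,$$
which is Assumption 3.3. Finally,
$$r_1r_2\le\sqrt{d_1d_2}\,\Big(1+\frac{3d_1d_2}{\sqrt{\bar T_1\wedge\bar T_2}}\Big),\qquad\sigma^4\lesssim\frac{p^2}{(d_1\wedge d_2)^2}.$$
These bounds give (3.1), and Theorem 3.3 then gives (3.2). $\square$

### S3.5 Necessity of a Signal Condition

This subsection justifies Remark 3.2 and is not used elsewhere.

Let $d_1=d_2$ be a power of two of order $n^{1/8}$, and let $p=T_i^{(M)}=\lceil\log n\rceil$. Form $U,U'\in\mathcal O_{d_1,p}$ from disjoint sets of normalized nonconstant columns of a Sylvester–Hadamard matrix. Set $\Sigma_1=\Sigma_2=UU^\top$ and $V_2^\star=\eta U$, and consider the two models $V_1^\star=\eta U$ and $V_1^\star=\eta U'$. Whenever $0<\eta\to0$, both satisfy the printed Assumptions 3.1–3.4 of Cai et al. (2024), and the bound in their Theorem 3.3 tends to zero.

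For fixed $n$, the sample space is finite and the two laws have the same limit as $\eta\to0$. We may therefore choose $\eta=\eta_n\to0$ so that their total variation distance is at most $1/2$. Every $\widehat U\in\mathcal O_{d_1,p}$ satisfies
$$\|\sin\Theta(\widehat U,U)\|_F^2+\|\sin\Theta(\widehat U,U')\|_F^2=2p-\|\widehat U^\top[U,U']\|_F^2\ge p.$$
The events on which an estimator meets the bound in the two models are thus disjoint for large $n$. Their respective probabilities sum to at most $3/2$, so they cannot both tend to one.

## S4 Auxiliary Results

**Lemma S4.1.** *Let $w\in\mathcal W^{(M)}$ and $w'\in\mathcal W^{(M')}$, where $M=M'$ is allowed. If all logits of these modalities have variance at most $\theta^2\le1$, then, with absolute constants,*
$$m_w=1+O(\theta^2),\qquad\Gamma_{ww'}=K_{ww'}+O(\theta^4).$$

*Proof.* Let $R_k$ denote any random variable satisfying $\|R_k\|_{L^q}\le C_q\theta^k$ for every $q\ge1$, where $C_q$ depends only on $q$. Averages preserve such a bound by Minkowski's inequality, and $R_kR_l=R_{k+l}$ by the Cauchy–Schwarz inequality. An overline denotes the average over $\mathcal W^{(M)}$.

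Since $g_w$ is a centered Gaussian variable and $|e^t-1-t-t^2/2|\le|t|^3e^{|t|}$, we have
$$e^{g_w}=1+g_w+\tfrac12g_w^2+R_3 .$$
Averaging and using $\overline g=0$ gives $Z_M=1+\frac12\overline{g^2}+R_3$. Because $Z_M\ge1$ by (S1),
$$\frac1{Z_M}=2-Z_M+\frac{(Z_M-1)^2}{Z_M}=1-\tfrac12\overline{g^2}+R_3 .$$
Multiplying the two displays yields
$$f_w=1+g_w+h_w+R_3,\qquad h_w=\tfrac12\big(g_w^2-\overline{g^2}\big)=R_2 .$$
Taking expectations proves the first claim.

For the second claim, expand $f_{w'}$ in the same way and use bilinearity of the covariance. The leading term is $\operatorname{Cov}(g_w,g_{w'})=K_{ww'}$. The third-order terms $\mathbb E[g_wh_{w'}]$ and $\mathbb E[h_wg_{w'}]$ vanish, because the joint law of all logits is invariant under $g\mapsto-g$. Every remaining term is $O(\theta^4)$ by the Cauchy–Schwarz inequality. $\square$

The second lemma is standard; see the references in Section 1. We include its proof for completeness.

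**Lemma S4.2.** *Let $F,F_1,\dots,F_N$ be bounded functions of independent random elements $\xi_1,\dots,\xi_N$, with values in a Euclidean space. Suppose that $F_i$ does not depend on $\xi_i$. Then, for $q\ge2$,*
$$\|F-\mathbb EF\|_{L^q}^2\le4q\sum_{i=1}^N\|F-F_i\|_{L^q}^2 .$$

*Proof.* We first show that bounded random vectors $X,Y$ with $\mathbb E[Y\mid X]=0$ satisfy
$$\|X+Y\|_{L^q}^2\le\|X\|_{L^q}^2+q\|Y\|_{L^q}^2. \tag{S5}$$
We may assume that $\|X\|_{L^q}>0$. The function $\phi(t)=\mathbb E|X+tY|^q$ is convex and twice continuously differentiable, with $\phi'(0)=q\,\mathbb E[|X|^{q-2}\langle X,Y\rangle]=0$. Thus $\phi\ge\phi(0)>0$. Differentiation and Hölder's inequality give
$$\phi''(t)\le q(q-1)\,\mathbb E\big[|X+tY|^{q-2}|Y|^2\big]\le q^2\phi(t)^{1-2/q}\|Y\|_{L^q}^2 .$$
As $2/q\le1$, it follows that
$$(\phi^{2/q})''\le\frac2q\,\phi^{2/q-1}\phi''\le2q\|Y\|_{L^q}^2.$$
Integrating twice over $[0,1]$ proves (S5).

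Let $\mathbb E_i$ denote conditional expectation given $\xi_1,\dots,\xi_i$, with $\mathbb E_0=\mathbb E$. By independence, $\mathbb E_iF_i=\mathbb E_{i-1}F_i$. Hence $F-\mathbb EF$ is the sum of the martingale differences
$$D_i=(\mathbb E_i-\mathbb E_{i-1})(F-F_i),\qquad\text{with}\quad\|D_i\|_{L^q}\le2\|F-F_i\|_{L^q}.$$
Applying (S5) successively with $X=\sum_{j<i}D_j$ and $Y=D_i$ proves the lemma. $\square$
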